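\documentclass[12pt,reqno]{amsart}

\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newcommand{\tr}{\textup{Tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\al}{\alpha}
\newcommand{\aU}{\widetilde{\alpha}_U}
\newcommand{\aE}{\widetilde{\alpha}}
\newcommand{\eN}{{\mathcal N}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Commuting Kraus operators and the exponent $3/2$]{Commuting Kraus operators and the exponent $3/2$ in entanglement-assisted zero-error communication}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Feng and Severini showed that, for pseudocyclic association schemes with a fixed number of classes, the unitary entanglement-assisted independence number is quadratic in the matrix size $D$. Their channels have commuting normal Kraus operators and large quantum codes. We determine how much growth is possible without large codes. For commuting normal Kraus operators, the entanglement-assisted independence number is at most $D^{3/2}\sqrt{\al_q}$, where $\al_q$ is the quantum independence number. The exponent is optimal: for every $D\geq24$ we construct such a channel with $\al_q=2$ through which unitary encodings send at least $D^{3/2}/118$ messages. If only the confusability graph is required to be commutative, quadratic growth is possible with $\al_q=2$. Without commutativity, and for odd $D\geq3$, unitary encodings can send $(D-1)^2/2$ messages through a channel with no unassisted zero-error capacity, and never more than $3D^2/4$.
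\end{abstract}

\maketitle

\section{Introduction}

The zero-error properties of a quantum channel are governed by an operator system $S$, its non-commutative graph \cite{DSW}. The independence number $\al(S)$ counts the messages that one use of the channel can carry, and the quantum independence number $\al_q(S)$ is the largest dimension of an error-correcting code. With shared entanglement the number of messages is $\aE(S)$, or $\aU(S)$ if the encodings are unitary. Feng and Severini \cite{FS} studied these parameters for association schemes and, more generally, for channels on $\C^D$ with commuting normal Kraus operators. All such channels have $\al(S)=D$. For a pseudocyclic scheme with $d$ classes and $D=1+dt$, they proved that $\aU(S)\geq dt^2$. Their protocol is dense coding inside noiseless subspaces of dimension $t$, so it sends fewer than $D\al_q(S)$ messages. One may therefore ask whether, for commuting Kraus operators, a large gain from entanglement always comes from a large quantum code.

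We show that it does not, and we find the order of the largest possible gain when $\al_q$ is bounded. For commuting normal Kraus operators we prove that
\[
\aE(S)\leq D^{3/2}\sqrt{\al_q(S)}.
\]
If $\al_q(S)=1$, entanglement does not help these channels at all. Already for $\al_q(S)=2$, however, we construct examples with $\aU(S)\geq D^{3/2}/118$ in every dimension $D\geq24$. We know of no earlier family with commuting Kraus operators for which $\aE(S)/(D\al_q(S))$ is unbounded. We do not determine the correct order when $\al_q$ grows with $D$.

The exponent $3/2$ is specific to this class. Some graphs $S$ consisting of diagonal matrices have $\al_q(S)=2$ and $\aU(S)\geq D^2/180$, for arbitrarily large $D$. For unrestricted channels, quadratic growth is known to be compatible even with vanishing zero-error capacity. Duan \cite{Duan} found channels with no zero-error capacity that transmit a system of dimension $D/2$ with the help of one ebit, and hence $D^2/4$ messages by dense coding. This is the largest such number we are aware of. For odd $D$ we raise it to $(D-1)^2/2$, which is precisely the bound of \cite{FS} for two classes, and we show that unitary encodings cannot exceed $3D^2/4$.

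Section 2 contains the definitions and three lemmas. The upper bound is proved in Section 3 and the matching example is built in Section 4. Section 5 treats channels whose Kraus operators need not commute.

\section{Non-commutative graphs}

\subsection{Independence numbers}
Let $\eN(\rho)=\sum_kF_k\rho F_k^\dag$, with $\sum_kF_k^\dag F_k=I$, be a channel with input space $\C^D$. Its \emph{non-commutative graph} is $S=\spn\{F_k^\dag F_l\}$. Every matrix space with $I\in S=S^\dag$ arises in this way \cite[Lemma 2]{Duan}. The graph of $m$ parallel uses is $S^{\otimes m}$. The following parameters are from \cite{DSW}; each depends only on $S$.

\begin{definition}
\begin{enumerate}
\item $\al(S)$ is the largest number of unit vectors $\phi_x$ with $\la\phi_y|H|\phi_x\ra=0$ for all $H\in S$ and $x\ne y$.
\item A \emph{code} is a subspace whose projection $P$ satisfies $PSP=\C P$, and $\al_q(S)$ is the largest dimension of a code.
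\item $\aE(S)$ is the largest $N$ for which there are a finite-dimensional bipartite state $\gamma$ and channels $\mathcal E_1,\ldots,\mathcal E_N$ such that the states $(\eN\circ\mathcal E_x\otimes\mathrm{id})(\gamma)$ have pairwise orthogonal supports.
\item $\aU(S)$ is the largest $N$ for which there are a state $\rho$ and unitaries $U_1,\ldots,U_N$ on $\C^D$ with $\tr(HU_x\rho U_y^\dag)=0$ for all $H\in S$ and $x\neq y$.
\end{enumerate}
\end{definition}

These satisfy $\al_q\leq\al\leq\aU\leq\aE\leq D^2$. To prove $\aU(S)\geq N$, it suffices to find nonzero matrices $B_1,\ldots,B_N$ of the same shape, with $D$ rows, such that
\begin{equation}\label{eq:B}
B_x^\dag B_x=B_y^\dag B_y,\qquad \tr(B_y^\dag HB_x)=0\qquad(H\in S,\ x\neq y).
\end{equation}
Indeed, the first condition gives unitaries with $B_x=U_xB_1$, and we take $\rho$ proportional to $B_1B_1^\dag$.

\subsection{Diagonal graphs}
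In this subsection $S$ consists of matrices that are diagonal in an orthonormal basis $\{|i\ra:i\in\Omega\}$, where $|\Omega|=D$. The first lemma is a consequence of Tverberg's theorem due to Knill, Laflamme and Viola \cite{KLV}. We quote it in the form of \cite[Lemma 2.9]{Weaver}.

\begin{lemma}\label{lem:KLV}
If $S$ is diagonal and $(k-1)\dim S+1\leq D$, then $\al_q(S)\geq k$. Equivalently, $\al_q(S)\geq D/\dim S$.
\end{lemma}

We shall need to rule out codes of dimension three. Given an orthonormal basis $\phi_1,\phi_2,\phi_3$ of such a code, let $\Phi_i$ be the $3\times3$ matrix with entries $\phi_a(i)\overline{\phi_b(i)}$. Each $\Phi_i$ is positive semidefinite of rank at most one, and
\begin{equation}\label{eq:code}
\sum_i\Phi_i=I_3,\qquad \sum_iH_{ii}\Phi_i\in\C I_3\quad(H\in S).
\end{equation}

\begin{lemma}\label{lem:rank}
Let $X,Y,Z$ be positive semidefinite $3\times3$ matrices of rank at most one. If $X+Y-Z$ is scalar, then $Z=X+Y$. In particular, if $X$ and $Y$ are nonzero, they have the same range.
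\end{lemma}

\begin{proof}
Write $X+Y-Z=\lambda I$. A unit vector in the kernel of $X+Y$ gives $\lambda\leq0$, and one in the kernel of $Z$ gives $\lambda\geq0$. The range of $X+Y$ is the sum of the ranges of $X$ and $Y$.
\end{proof}

Our messages will come from the next lemma, a variant of the usual shift-and-multiply construction of dense coding \cite{Werner}.

\begin{lemma}\label{lem:shift}
Let $S$ be diagonal and let $\Omega$ be partitioned into $m$ blocks. Let $T_1,\ldots,T_K$ be $D\times2$ matrices, and let $T_a(e)$ consist of the rows of $T_a$ in the block $e$. Suppose that there is $c>0$ with $T_a(e)^\dag T_a(e)=cI_2$ for all $a,e$, and that $\tr(T_b^\dag HT_a)=0$ for all $H\in S$ and $a\neq b$. Then $\aU(S)\geq Km$.
\end{lemma}

\begin{proof}
Label the blocks by $\Z_m$. For $s\in\Z_m$, let $B_{a,s}$ be the $D\times2m$ block matrix with $T_a(e)$ in position $(e,e+s)$ for every $e$, and zeros elsewhere. Then $B_{a,s}^\dag B_{a,s}=cI$. For diagonal $H$ we have $\tr(B_{b,s'}^\dag HB_{a,s})=\delta_{s,s'}\tr(T_b^\dag HT_a)$, so \eqref{eq:B} holds.
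\end{proof}

\section{Channels with commuting Kraus operators}

The class of channels considered in \cite[Section 3]{FS} is the following.\\

\noindent{\bf Hypothesis:} The Kraus operators $F_k$ are pairwise commuting normal $D\times D$ matrices.\\

Choose a common orthonormal eigenbasis $\{|i\ra:i\in\Omega\}$, and let $f_i$ be the vector whose $k$-th entry is $\la i|F_k|i\ra$. The $f_i$ are unit vectors, and every family of unit vectors defines a channel satisfying the Hypothesis. We have
\begin{equation}\label{eq:schur}
\eN(|i\ra\la j|)=\la f_j|f_i\ra\,|i\ra\la j|,\qquad S=\{H_M\},\qquad H_M=\sum_i\la f_i|M|f_i\ra\,|i\ra\la i|,
\end{equation}
where $M$ runs over all operators on the space containing the $f_i$. For $A\subseteq\Omega$, write $r(A)=\dim\spn\{f_i:i\in A\}$, and set
\[
\delta=\max_{\emptyset\neq A\subseteq\Omega}\frac{|A|}{r(A)}.
\]
We compare both $\aE$ and $\al_q$ with $\delta$. The first comparison is a packing bound.

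\begin{lemma}\label{lem:pack}
Under the Hypothesis, $\aE(S^{\otimes m})\leq(D\delta)^m$ for all $m\geq1$.
\end{lemma}

\begin{proof}
The Rado--Horn theorem \cite{Horn,Rado} says that a finite family of vectors can be partitioned into $a$ linearly independent subfamilies if and only if every subfamily has size at most $a$ times its rank. Write $\delta=a/b$ with $a,b$ positive integers, and apply the theorem to $b$ copies of each $f_i$. We obtain sets $A_1,\ldots,A_a\subseteq\Omega$, each indexing linearly independent vectors, which cover every index exactly $b$ times.

Consider a protocol with $N$ messages. Restrict the receiver's half of the shared state to its support, of dimension $R$, say. Fix a message, and write the encoded state as $\sum_{i,j}|i\ra\la j|\otimes\gamma_{ij}$. The receiver's marginal $\sum_i\gamma_{ii}$ has rank $R$. The output is
\[
\tau=\sum_{i,j}\la f_j|f_i\ra\,|i\ra\la j|\otimes\gamma_{ij}.
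\]
For each $l$, the matrix $(\la f_j|f_i\ra)_{i,j\in A_l}$ is at least $\varepsilon I$ for some $\varepsilon>0$. By the Schur product theorem, the principal submatrix of $\tau$ on $A_l$ is at least $\varepsilon\bigoplus_{i\in A_l}\gamma_{ii}$. Hence $\rk\tau\geq\sum_{i\in A_l}\rk\gamma_{ii}$. Averaging over $l$ gives
\[
\rk\tau\geq\frac ba\sum_{i\in\Omega}\rk\gamma_{ii}\geq\frac R\delta.
\]
The $N$ outputs have orthogonal supports in a space of dimension $DR$, so $N\leq D\delta$.

For $m$ uses, the vectors are $f_{i_1}\otimes\cdots\otimes f_{i_m}$. The $a^m$ sets $A_{l_1}\times\cdots\times A_{l_m}$ index independent vectors and cover $\Omega^m$ exactly $b^m$ times, and the same argument applies.
\end{proof}

\begin{thm}\label{thm:upper}
Under the Hypothesis, for all $m\geq1$,
\[
\aE(S^{\otimes m})^{1/m}\leq D^{3/2}\sqrt{\al_q(S)}.
\]
If moreover $\al_q(S)=1$, then $\aE(S)=\al(S)=D$.
\end{thm}

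\begin{proof}
Let $A$ attain $\delta$. By \eqref{eq:schur}, the compression of $S$ to $\spn\{|i\ra:i\in A\}$ has dimension at most $r(A)^2$. A code for the compression is a code for $S$, so Lemma \ref{lem:KLV} gives
\[
\al_q(S)\geq\frac{|A|}{r(A)^2}=\frac{\delta^2}{|A|}\geq\frac{\delta^2}{D}.
\]
The first claim now follows from Lemma \ref{lem:pack}.

If $\al_q(S)=1$, then $S$ is the whole diagonal algebra, by Lemma \ref{lem:KLV}. This is also the graph of the channel with orthonormal $f_i$, for which $\delta=1$. Thus $\aE(S)\leq D$, while the basis vectors show that $\al(S)\geq D$.
\end{proof}

\noindent{\bf Remark:} The graph of a commutative association scheme is spanned by its minimal idempotents $E_0,\ldots,E_d$. Taking these as Kraus operators gives $\delta=\max_k\rk E_k\leq\al_q(S)$. For such schemes, then, $\aE(S)\leq D\al_q(S)$.\\

\noindent{\bf Remark:} Theorem 7 of \cite{FS} identifies $\al_q(S)$, under the Hypothesis, with the largest dimension of a subspace on which all $F_k^\dag F_l$ act as scalars. This is correct for commutative schemes, but in general it is only a lower bound. For $D$ pairwise non-parallel unit vectors in $\C^2$, all such subspaces are lines, whereas Lemma \ref{lem:KLV} gives $\al_q(S)\geq D/4$. We therefore bound $\al_q$ directly in what follows.

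\section{A channel that attains the exponent $3/2$}

We build $n$ families of vectors, each with the same sum $\sum gg^\dag$. If the families were disjoint, they would give a code of dimension $n$. We make every two of them overlap, which destroys all codes of dimension three. Each vector lies in at most two families, so one extra qubit is enough to tell the families apart again.

\subsection{The channel}
Let $n\geq2$ be a power of two and $q=2n$. Throughout, $u,v\in\{1,\ldots,n\}$ and $\ii=\sqrt{-1}$. Since $q$ is a prime power, $\C^q$ has $q+1$ \emph{mutually unbiased} orthonormal bases \cite{WF}: vectors from different bases have inner product of modulus $q^{-1/2}$. Take one of them to be the standard basis $e_1,\ldots,e_q$. Label the other $2n$ bases by pairs $(u,\sigma)$ with $\sigma=\pm1$, and write them as $\{\beta_{u,\sigma,j}:1\leq j\leq q\}$.

For $\zeta\in\{1,\ii\}$, put $s_{u,v,\zeta}=e_u+\zeta e_{n+v}$. The $2n^2$ matrices $s_{u,v,\zeta}s_{u,v,\zeta}^\dag$ are linearly independent, as the entries in positions $(u,n+v)$ and $(n+v,u)$ show. Let
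\[
\Sigma_u=\sum_{v,\zeta}\bigl(s_{u,v,\zeta}s_{u,v,\zeta}^\dag+s_{v,u,\zeta}s_{v,u,\zeta}^\dag\bigr).
\]
Since $\tr\,\Sigma_u=8n$, the matrix $8nI-\Sigma_u$ is positive semidefinite. By the spectral theorem there is a $q\times q$ matrix $J_u$ such that
\[
2J_uJ_u^\dag=8nI-\Sigma_u,\qquad J_u^\dag J_u\text{ is diagonal}.
\]

The set $\Omega$ consists of $2n^2$ \emph{shared} indices $[u,v,\zeta]$ and $4n^2$ \emph{private} indices $(u,\sigma,j)$, so $D=6n^2$. To these we attach the vectors
\[
g_{[u,v,\zeta]}=s_{u,v,\zeta}\oplus0,\qquad g_{(u,\sigma,j)}=\sigma J_u\beta_{u,\sigma,j}\oplus\beta_{u,\sigma,j}
\]
in $\C^q\oplus\C^q$. The shared vectors have squared norm $2$. Every entry of $\beta_{u,\sigma,j}$ has modulus $q^{-1/2}$, so all private vectors have the same squared norm
\[
1+\tfrac1q\tr(J_u^\dag J_u)=2q-1.
\]
Let $S_n$ be the graph of the channel defined by $f_i=g_i/\|g_i\|$. This channel satisfies the Hypothesis.

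When we sum $g_ig_i^\dag$ over the private indices of $u$, the off-diagonal blocks for $\sigma=1$ and $\sigma=-1$ cancel, leaving $2J_uJ_u^\dag\oplus2I$. Hence
\begin{equation}\label{eq:frame}
\sum_{\sigma,j}g_{(u,\sigma,j)}g_{(u,\sigma,j)}^\dag+\sum_{v,\zeta}\bigl(g_{[u,v,\zeta]}g_{[u,v,\zeta]}^\dag+g_{[v,u,\zeta]}g_{[v,u,\zeta]}^\dag\bigr)=\Sigma,
\end{equation}
where $\Sigma=8nI\oplus2I$ does not depend on $u$.

\subsection{Quantum independence number}

\begin{thm}\label{thm:aq}
We have $\al_q(S_n)=2$.
\end{thm}

\begin{proof}
Subtracting \eqref{eq:frame} for two values of $u$ gives a nontrivial linear relation among the $f_if_i^\dag$. So $\dim S_n<D$, and $\al_q(S_n)\geq2$ by Lemma \ref{lem:KLV}.

Suppose that there is a code of dimension three, with matrices $\Phi_i$ as in \eqref{eq:code}. Put $X_i=\Phi_i/\|g_i\|^2$, and write $X^0$ for the traceless part of a $3\times3$ matrix $X$. By \eqref{eq:code} and \eqref{eq:schur}, $\sum_i\la g_i|M|g_i\ra X_i^0=0$ for all $M$. That is,
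\begin{equation}\label{eq:rel}
\sum_iX_i^0\otimes g_ig_i^\dag=0.
\end{equation}

First compress \eqref{eq:rel} to the second copy of $\C^q$:
\begin{equation}\label{eq:rel2}
\sum_{u,\sigma,j}X_{(u,\sigma,j)}^0\otimes\beta_{u,\sigma,j}\beta_{u,\sigma,j}^\dag=0.
\end{equation}
Taking the expectation of the second tensor factor in $\beta_{u,\sigma,j}$, we get
\[
X_{(u,\sigma,j)}^0=-\frac1q\sum_{(u',\sigma')\neq(u,\sigma)}\ \sum_{j'}X_{(u',\sigma',j')}^0.
\]
The right side is independent of $j$. By Lemma \ref{lem:rank} with $Y=0$, the matrix $X_{(u,\sigma,j)}$ itself is independent of $j$. Set
\[
Y_u=\tfrac12\bigl(X_{(u,1,j)}+X_{(u,-1,j)}\bigr).
\]
Then \eqref{eq:rel2} reduces to $\sum_uY_u^0=0$.

Next compress \eqref{eq:rel} to the first copy of $\C^q$. The private indices contribute
\[
\sum_uY_u^0\otimes2J_uJ_u^\dag=\sum_uY_u^0\otimes(8nI-\Sigma_u)=-\sum_uY_u^0\otimes\Sigma_u.
\]
Adding the shared indices gives
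\[
\sum_{u,v,\zeta}\bigl(X_{[u,v,\zeta]}^0-Y_u^0-Y_v^0\bigr)\otimes s_{u,v,\zeta}s_{u,v,\zeta}^\dag=0.
\]
By linear independence, $Y_u+Y_v-X_{[u,v,\zeta]}$ is scalar for all $u,v,\zeta$.

For $v=u$, Lemma \ref{lem:rank} applies to $X_{(u,1,j)}$, $X_{(u,-1,j)}$ and $X_{[u,u,\zeta]}$, and shows that $Y_u$ has rank at most one. We may then apply the lemma to $Y_u$, $Y_v$ and $X_{[u,v,\zeta]}$ for arbitrary $u,v$. It shows that the ranges of all the $Y_u$ lie in one line, and that $X_{[u,v,\zeta]}=Y_u+Y_v$. Since also $X_{(u,\sigma,j)}\leq2Y_u$, every $X_i$ has its range in that line. This contradicts $\sum_i\Phi_i=I_3$.
\end{proof}

\subsection{Unitary entanglement-assisted independence number}

\begin{thm}\label{thm:aU}
We have $\aU(S_n)\geq n^3=(D/6)^{3/2}$.
\end{thm}

\begin{proof}
Partition $\Omega$ into $n^2$ blocks of six indices. The block of the ordered pair $(u,v)$ consists of $[u,v,1]$, $[u,v,\ii]$, $(u,\pm1,v)$ and $(v,\pm1,n+u)$. It supports the vectors
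\begin{align*}
\psi_{u,v}&=\sqrt2\,\bigl(|[u,v,1]\ra+|[u,v,\ii]\ra\bigr)+\sqrt{2q-1}\,\sum_\sigma|(u,\sigma,v)\ra,\\
\psi'_{u,v}&=\sqrt2\,\bigl(|[u,v,1]\ra-|[u,v,\ii]\ra\bigr)+\sqrt{2q-1}\,\sum_\sigma|(v,\sigma,n+u)\ra.
\end{align*}
These are orthogonal, and both have squared norm $4q+2$. In each of them, a nonzero coefficient of $|i\ra$ has modulus $\|g_i\|$. Therefore \eqref{eq:schur} and \eqref{eq:frame} give
\[
\sum_v\bigl(\la\psi_{u,v}|H_M|\psi_{u,v}\ra+\la\psi'_{v,u}|H_M|\psi'_{v,u}\ra\bigr)=\tr(M\Sigma)\qquad\text{for every }u.
\]

Let $\omega=e^{2\pi\ii/n}$. For $a\in\Z_n$, let $T_a$ be the matrix with the two columns
\[
\sum_{u,v}\omega^{au}\psi_{u,v},\qquad\sum_{u,v}\omega^{av}\psi'_{u,v}.
\]
Then $T_a(e)^\dag T_a(e)=(4q+2)I_2$ on every block $e$. Since $H_M$ is diagonal and the blocks are disjoint,
\begin{equation}\label{eq:T}
\tr(T_b^\dag H_MT_a)=\sum_u\omega^{(a-b)u}\,\tr(M\Sigma)=n\,\delta_{a,b}\tr(M\Sigma).
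\end{equation}
Lemma \ref{lem:shift} applies with $K=n$ and $m=n^2$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $D\geq24$ and $k\geq2$. Among the channels on $\C^D$ that satisfy the Hypothesis and have $\al_q(S)\leq k$, the largest values of $\aU(S)$ and of $\aE(S)$ both lie between $D^{3/2}/118$ and $\sqrt k\,D^{3/2}$. The lower bound is met by a channel with $\al_q(S)=2$.
\end{thm}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Let $n$ be the largest power of two with $6n^2\leq D$, so that $n>\sqrt{D/24}$. To the vectors defining $S_n$, add $D-6n^2$ unit vectors orthogonal to them and to each other. The new graph $S$ is the direct sum of $S_n$ and a full diagonal algebra. For each new index $i$ we have $|i\ra\la i|\in S$, so every code of dimension at least two is orthogonal to $|i\ra$. Thus $\al_q(S)=2$ by Theorem \ref{thm:aq}. Appending zero rows preserves \eqref{eq:B}, so $\aU(S)\geq n^3>(D/24)^{3/2}>D^{3/2}/118$.
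\end{proof}

\noindent{\bf Remark:} Read the $T_a$ as vectors in $\C^D\otimes\C^2$. By \eqref{eq:T}, they span a code of dimension $n$ for $S_n\otimes\C I_2$. A second use of the channel can supply the noiseless qubit, so $\al_q(S_n\otimes S_n)\geq\sqrt{D/6}$, although $\al_q(S_n)=2$. Activation by one noiseless qubit was discovered by Duan \cite{Duan}, for Kraus operators that do not commute.

\section{Channels outside the Hypothesis}

\subsection{Commutative graphs}
Theorem \ref{thm:upper} fails if we assume only that the elements of $S$ commute. The example combines a Reed--Solomon code with an expander. This device is borrowed from the construction of strong blocking sets by Alon, Bishnoi, Das and Neri \cite{ABDN}.

We use two facts. For all large $n$ there is an $8$-regular graph $G$ on $n$ vertices whose nontrivial eigenvalues have modulus at most $\lambda=5.3>2\sqrt7$ \cite[Theorem 1.3]{Alon}. If $Z$ is any set of vertices of such a graph and $C$ is a largest component of $G-Z$, then \cite[Corollary 3.4]{ABDN} gives
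\begin{equation}\label{eq:int}
|Z|+|C|\geq\frac{8-\lambda}{8+\lambda}\,n>\frac n5.
\end{equation}

\begin{thm}\label{thm:diag}
For every sufficiently large multiple $D$ of $18$, there is a non-commutative graph $S$ of diagonal $D\times D$ matrices with $\al_q(S)=2$ and $\aU(S)\geq D^2/180$.
\end{thm}

\begin{proof}
Let $n=D/9$, and take $G$ as above with vertex set $\Z_n$. Let $\Omega$ consist of the vertices and two copies of each edge, so that $|\Omega|=D$. Put $K=\lfloor n/10\rfloor+1$ and $\omega=e^{2\pi\ii/n}$. Let $\mathcal P$ be the span of the functions $v\mapsto\omega^{cv}$ with $0<|c|<K$. A nonzero member of $\mathcal P$ has at most $2K-2\leq n/5$ zeros.

Extend $p\in\mathcal P$ to a function $\hat p$ on $\Omega$ by giving both copies of the edge $uv$ the value $(p(u)+p(v))/2$. Let $S$ be the space of diagonal $H$ with $\sum_iH_{ii}\hat p(i)=0$ for all $p\in\mathcal P$. Then $S=S^\dag$, and $I\in S$ because $G$ is regular and $\sum_vp(v)=0$.

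Partition $\Omega$ into $D/2$ pairs by matching the vertices arbitrarily and pairing the two copies of each edge. For $1\leq a\leq K$, define $T_a$ on a pair of vertices $u,v$ and on an edge $uv$, respectively, by
\[
\begin{pmatrix}\omega^{au}&0\\0&\omega^{av}\end{pmatrix},\qquad
\frac1{\sqrt2}\begin{pmatrix}\omega^{au}&\omega^{av}\\\omega^{au}&-\omega^{av}\end{pmatrix}.
\]
These blocks are unitary. For $a\neq b$, the diagonal of $T_aT_b^\dag$ is $\hat p$ with $p(v)=\omega^{(a-b)v}$. Lemma \ref{lem:shift} gives $\aU(S)\geq KD/2\geq D^2/180$.

Since $\dim S<D$, we have $\al_q(S)\geq2$. Suppose that matrices $\Phi_i$ as in \eqref{eq:code} exist. For every linear functional $\ell$ with $\ell(I_3)=0$, the function $i\mapsto\ell(\Phi_i)$ annihilates $S$, so it equals $\hat p$ for some $p\in\mathcal P$. Hence $\Phi_u+\Phi_v-2\Phi_e$ is scalar for each copy $e$ of an edge $uv$, and by Lemma \ref{lem:rank} it is zero.

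Let $Z$ be the set of vertices with $\Phi_v=0$. It is a proper subset, since the $\Phi_i$ are not all zero. On a largest component $C$ of $G-Z$, all $\Phi_v$ are multiples of a single rank-one projection $Q$, again by Lemma \ref{lem:rank}. If $\ell(I_3)=\ell(Q)=0$, then $v\mapsto\ell(\Phi_v)$ belongs to $\mathcal P$ and vanishes on $Z\cup C$. By \eqref{eq:int} it vanishes everywhere. So every $\Phi_v$ lies in $\spn\{I_3,Q\}$ and, having rank at most one, is a multiple of $Q$. The same then holds on the edges, which contradicts $\sum_i\Phi_i=I_3$.
\end{proof}

\subsection{Graphs with no zero-error capacity}
For a two-class pseudocyclic scheme on $D=2t+1$ points, \cite{FS} gives $\al(S)=D$ and $\aU(S)\geq2t^2$. The same lower bound is possible, in the same dimension, with $\al(S)=1$. The first half of the proof is the familiar Vandermonde construction of a completely entangled subspace \cite{Par}.

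\begin{thm}\label{thm:zero}
For every $t\geq1$ there is a non-commutative graph $S$ on $\C^{2t+1}$ with $\al(S^{\otimes m})=1$ for all $m$, and $\aU(S)\geq2t^2$.
\end{thm}

\begin{proof}
Use the basis $|0\ra,\ldots,|2t\ra$. For $|c|\leq2t$, let $R_c=\sum_j(-1)^j|j\ra\la j+c|$, where the sum is over those $j$ for which both indices are in range. Since $R_c^\dag=(-1)^cR_{-c}$, the span $S$ of $I$ and the $R_c$ is a non-commutative graph.

For $z\neq0$, the matrix $R(z)=\sum_cz^cR_c\in S$ has entries $(-z)^{-j}z^k$. If $\phi,\psi\in(\C^{2t+1})^{\otimes m}$ are nonzero, then $\la\phi|R(z_1)\otimes\cdots\otimes R(z_m)|\psi\ra$ is therefore a product of two nonzero Laurent polynomials in $z_1,\ldots,z_m$. It does not vanish identically, so $\al(S^{\otimes m})=1$.

Let $W$ run over $t^2$ unitary $t\times t$ matrices that are pairwise orthogonal in the trace inner product \cite[Lemma 9]{FS}, and let $\varepsilon\in\{0,1\}$. Define $B_{\varepsilon,W}:\C^t\otimes\C^2\to\C^{2t+1}$ by
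\[
B_{\varepsilon,W}|k,\eta\ra=\sum_{j=0}^{t-1}W_{jk}\,|2j+\varepsilon+\eta\ra\qquad(0\leq k<t,\ \eta\in\{0,1\}).
\]
Each of these maps is an isometry, and
\[
\tr(B_{\varepsilon',W'}^\dag HB_{\varepsilon,W})=\sum_{j,j',k}\overline{W'_{j'k}}\,W_{jk}\sum_{\eta=0}^1\la2j'+\varepsilon'+\eta|H|2j+\varepsilon+\eta\ra.
\]
For $H=R_c$, the two terms of the inner sum cancel. For $H=I$, the expression equals $2\delta_{\varepsilon,\varepsilon'}\tr(W'^\dag W)$. Thus \eqref{eq:B} holds with $N=2t^2$.
\end{proof}

Our last theorem shows that the constants in Theorems \ref{thm:diag} and \ref{thm:zero} cannot be brought close to $1$.

\begin{thm}\label{thm:34}
If a non-commutative graph $S$ on $\C^D$ has $\al_q(S)<D/2$, then $\aU(S)\leq3D^2/4$.
\end{thm}

\begin{proof}
Choose a Hermitian $H\in S$ with as many distinct eigenvalues as possible. Each of its eigenspaces is a code. Otherwise some Hermitian $H'\in S$ would have a non-scalar compression to that eigenspace, and by first-order perturbation theory $H+\varepsilon H'$ would have more distinct eigenvalues for small $\varepsilon>0$. So the eigenvalues $h_1,\ldots,h_D$ have multiplicities at most $\al_q(S)<D/2$.

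We balance them by passing to their conformal barycenter \cite{DE}. For $z=\xi+\ii\eta$ with $\eta>0$, consider $\sum_j\log(|h_j-z|^2/\eta)$. This tends to $+\infty$ as $|z|\to\infty$ and, by the bound on the multiplicities, as $\eta\to0$. At a minimum,
\[
\sum_j\frac{h_j-\xi}{|h_j-z|^2}=0,\qquad\sum_j\frac{2\eta^2}{|h_j-z|^2}=D.
\]
With $\theta(h)=(h-z)/(h-\bar z)$, these equations say that the unitary matrix $\theta(H)$ has trace zero.

Let $\rho,U_1,\ldots,U_N$ attain $\aU(S)$. Put $\rho_x=U_x\rho U_x^\dag$ and $c=D^2-N$. The matrices $U_x\sqrt\rho$, read as vectors $v_x\in\C^D\otimes\C^D$, are orthonormal. Let $P$ be the projection onto their span $V$. The compression $\Lambda$ of $\hat H=H\otimes I$ to $V$ is diagonal in the basis $v_x$.

The subspace $V_0=\{w\in V:\hat Hw\in V\}$ has dimension at least $N-c$, and $\hat H=\Lambda$ on it. For $w\in V_0$, both $\theta(\hat H)$ and $\theta(\Lambda)$ send $(\Lambda-\bar z)w$ to $(\Lambda-z)w$. The contraction $\theta(\Lambda)^{-1}P\theta(\hat H)$ of $V$ therefore has eigenvalue $1$ with multiplicity at least $N-c$. Its trace has real part at least $N-2c$. Computing the trace in the basis $v_x$ gives
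\[
N-2c\leq\sum_x|\tr(\rho_x\theta(H))|.
\]

On the other hand, tracing out the first factor in $P\leq I$ gives the bound $\|\rho\|\leq D/N$ of \cite{Wu}. So $\frac DNI-\rho_x$ is positive semidefinite with trace $c/N$. As $\theta(H)$ is a traceless unitary, $|\tr(\rho_x\theta(H))|\leq c/N$. Hence $N\leq3c$, which is the claim.
\end{proof}

\noindent{\bf Remark:} Suppose that $\tr(\rho_xH')$ is independent of $x$ for every $H'\in S$, which means that the environment learns nothing about the message. Then $\Lambda=\lambda I$ for $H$ chosen as above. So $V$ is totally isotropic for the Hermitian form $\hat H-\lambda I$, whose kernel has dimension at most $D\al_q(S)$. It follows that $N\leq D(D+\al_q(S))/2$. The protocol of Theorem \ref{thm:zero} has this property, so it is asymptotically optimal among such protocols.

\section{Open problems}

Three questions remain.

\begin{enumerate}
\item Under the Hypothesis, the bound $D^{3/2}\sqrt{\al_q(S)}$ has the right order at $\al_q(S)=2$, and it is exact at $\al_q(S)=D$. Does it have the right order for all values in between?

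\item Suppose that the Kraus operators are multiples of translations of an abelian group of order $D$, that is, of some of the $(0,1)$-matrices of its scheme. Can $\aU(S)/D$ be unbounded while $\al_q(S)$ stays bounded?

\item Among graphs with $\al(S)=1$, the largest value of $\aU(S)/D^2$ has upper limit between $1/2$ and $3/4$ as $D\to\infty$. Is it $1/2$?
\end{enumerate}

\end{document}
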